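# Local Estimation of Long-Horizon Transition Probabilities in Lazy Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of a Markov chain one must see around a typical target state to know the probability of being there after $k$ steps, for every source and every $k\le\ell$. For general chains, a radius of order $\ell$ is necessary. We show that in every finite *lazy* chain, for 99% of the targets, a ball of radius $O(\delta^{-2}\log\ell)$ determines all these probabilities to additive error $\delta$, whatever the chain does outside the ball. No reversibility, mixing or degree assumption is needed. For lazy chains of average degree $\bar d$, we also give an estimator that makes $O(\bar d\,\delta^{-2}\log\ell)$ queries and is accurate for 99% of the targets. Both bounds are optimal up to constants on bounded-degree chains when $\delta$ is small and $\ell\ge\delta^{-4}$. In contrast, an estimator that must be accurate for every target needs $\widetilde\Omega(\ell^{1/4})$ queries on average over targets, even for lazy chains with constant degree and constant $\delta$.

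## 1 Introduction

Markov models of queues, chemical reactions and network diffusions are often run for a very large number of steps. A basic task for such models is *multi-step transition probability* (MSTP) estimation. We are given a chain $P$ on a set $\mathcal S$ of $n$ states, a source distribution $\sigma$, a target $t$, a maximum length $\ell\ge2$ and a tolerance $\delta\in(0,1)$. We want to estimate

$$\mathbf p_\sigma^k[t]:=(\sigma P^k)[t],\qquad k=0,1,\dots,\ell .$$

Banerjee and Lofgren [1] gave a bidirectional estimator with error $\max\{\epsilon\,\mathbf p_\sigma^k[t],\delta\}$. For constant $\epsilon$, its running time averaged over targets is $\widetilde O(\ell^{3/2}\sqrt{\bar d/\delta})$, where $\bar d$ is the average number of transitions out of a state. They also observed that it is local, since it needs only the $\ell$-hop neighborhoods of the source and the target.

Their analysis exploits a typical target to improve the dependence on $\delta$. We ask whether a typical target also improves locality: *can a small neighborhood of the target determine the transition probabilities of walks much longer than its radius?* On a deterministic path it cannot. We show that it can whenever the chain is *lazy*, meaning that $P(v,v)\ge1/2$ for all $v$. The walks may then be exponentially longer than the radius.

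### 1.1 Our Results

Our main result concerns the ball around the target, with edge directions ignored.

**Theorem A** (see Theorem 3). *In any finite lazy chain, for all but an $\eta$ fraction of targets $t$, a ball of radius $O(\log\ell/(\eta\delta^2))$ around $t$ determines $\mathbf p_\sigma^k[t]$ to within $\delta$ for every $\sigma$ and every $k\le\ell$. The guarantee survives arbitrary changes to the chain outside the ball.*

The ball therefore certifies its own accuracy. One can grow it until the certificate appears, and the answer is then correct for *every* target.

A ball of small radius may still contain many states. Giving up the certificate lets us bound the number of queries.

**Theorem B** (see Theorem 2). *In any finite lazy chain, `Forward-Fill` makes $O(\bar d\log\ell/(\eta\delta^2))$ queries and, with probability $0.9$, has error at most $\delta$ for all $k\le\ell$. This holds for all but an $\eta$ fraction of targets, and the exceptional set does not depend on the source.*

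The last clause matters because it allows the source to be chosen after the target, as it is for return probabilities. The query bound improves on [1] when $\ell$ is large compared with $\bar d/\delta$. For short walks and very small probabilities, the bidirectional estimator remains better.

**Theorem C** (see Theorems 4 and 5). *For $\eta=0.1$, $\delta\le1/72$ and $\ell\ge\delta^{-4}$, both bounds are optimal up to constants on bounded-degree lazy chains. On such chains, an estimator that is accurate for every target needs $\widetilde\Omega(\ell^{1/4})$ queries on average over targets, even for $\delta=1/4$.*

The upper bounds rest on a fact that may be useful elsewhere. During its first $\ell$ steps, a lazy chain gives probability at least $\delta$ to only $O(\delta^{-2}\log\ell)$ distinct states (Theorem 1).

### 1.2 Existing Approaches for Long Walks

For directed graphs, tight bounds for single-pair PageRank are known when the teleport probability is constant [2], so that walks are short. The local solvers of [3] allow long walks, at a cost polynomial in their length. The guarantees of local estimators for stationary probabilities [9, 10] depend on mixing properties.

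More is known under reversibility. On undirected graphs, the Carne–Varopoulos bound [16] confines a walk to radius $\widetilde O(\sqrt\ell)$. Cui, Wei and Yang [5] show that the local push method [4] on undirected graphs has query complexity independent of the teleport probability, and they accelerate it by solving linear systems on a growing set. Norris, Peres and Zhai [6] prove

$$\sum_t\sup_k P^k(s,t)\le2e\max\{1,\ln(1/\pi[s])\}$$

for reversible chains with stationary distribution $\pi$. This is the closest predecessor of Theorem 1 that we know. Its proof uses Starr's maximal inequality, which requires reversibility.

Our estimates restrict the chain to a subset of states, as in finite state projection [7]. The usual error bound for that method is the total escaped mass, which in our setting can be close to one. Bounds valid for every completion of a submatrix go back to Courtois and Semal [8] for stationary vectors.

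We also borrow three tools:

- the weighted martingale of the voter model [11], used in the spirit of evolving sets [12];
- internal diffusion-limited aggregation [13], which is the growth rule of `Forward-Fill`;
- random landmarks that intercept long paths [14].

## 2 Local MSTP-Estimation

### 2.1 Algorithms

For $A\subseteq\mathcal S$, let $\sigma_A$ and $P_A$ be the restrictions of $\sigma$ and $P$ to $A$, without renormalization. Both estimators return

$$\mathbf p^k_{\sigma,A}[t]:=(\sigma_AP_A^k)[t],$$

taken to be $0$ if $t\notin A$. This is the probability that the walk stays in $A$ at times $0,\dots,k$ and ends at $t$. It increases with $A$ and never exceeds $\mathbf p_\sigma^k[t]$.

**The ball estimator.** Let $B=B_R(t)$ be the set of states within $R$ hops of $t$, ignoring directions. A *completion* of $B$ is any finite Markov chain $Q$ such that $Q_B=P_B$ and $B$ is also the radius-$R$ ball around $t$ in $Q$. We call $B$ *certifying* if

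$$(\sigma Q^k)[t]\le(\sigma_BP_B^k)[t]+\delta$$

for every completion $Q$, every distribution $\sigma$ on its states, and every $k\le\ell$. This property depends only on $t$, $R$ and $P_B$. Let $\rho_\delta(t)$ be the least radius of a certifying ball. Clearly $\rho_\delta(t)\le\ell$.

The ball estimator takes $A$ to be a certifying ball. The proof of Theorem 3 gives an explicit test for when to stop growing it. For this estimator we measure what it reads and do not bound its computation.

**The query estimator.** Let $d(v)$ be the number of transitions out of $v$. A query samples from $\sigma$, or returns $\sigma[v]$, $d(v)$, or one transition out of $v$ together with its probability.

> **Algorithm 1:** `Forward-Fill`$(P,\sigma,N)$
>
> 1. Set $A\leftarrow\emptyset$.
> 2. For $i=1,\dots,N$:
>    - Sample $V_i$, the first state outside $A$ on an infinite walk from $\sigma$. Set $V_i=\bot$ if there is none.
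>    - If $V_i\ne\bot$, read one unread transition out of $V_i$. If it was the last one, add $V_i$ to $A$.
> 3. Return $(\sigma_A,P_A)$, which represents all the estimates $\mathbf p^k_{\sigma,A}[t]$.

The walk is not simulated. We draw its starting state and, if that lies in $A$, compute the exit distribution by solving a linear system in the rows already read. The algorithm thus makes $O(N)$ queries and $O(N^4)$ real arithmetic operations. Each requested length then costs $O(N^3\log\ell)$ operations by repeated squaring.

### 2.2 Some Intuition

The running-time analysis in [1] uses the fact that at most $1/\delta$ states have probability $\delta$ at any one time. Over $\ell$ steps this allows about $\ell/\delta$ likely states.

A lazy chain cannot move a concentrated distribution so freely. On a lazy directed path, the distribution has width $\sqrt j$ after traveling distance $j$, so it stops being concentrated after about $\delta^{-2}$ states. The chain can refocus it by slowing down. If holding times double every $\delta^{-2}$ states, the distribution stays concentrated, but only $\log\ell$ doublings fit within the horizon. Lemma 1 shows that no chain does better. The role of the holding time is played by a state's total discounted occupation.

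Certification is harder. The unseen part of the chain may collect every walk that leaves the ball and send it back at a well-chosen moment. We therefore cut each walk at its last visit to a random landmark. The only constraint we use on the times of these visits is that total probability never exceeds one.

### 2.3 Performance Analysis

For a finite nonnegative sequence $\phi$, let $\operatorname{rise}(\phi)=\sum_{a\ge0}(\phi_a-\phi_{a-1})_+$, where $\phi_{-1}=0$. We first show that, above a small threshold, the probabilities of a lazy chain have little total rise.

**Lemma 1.** *Let $K$ be a nonnegative matrix on a finite set $D$, with row sums at most $1$ and diagonal entries at least $1/2$. Let $\nu\ge0$ have total mass at most $m$, and put $x_a=\nu K^a$. Fix an integer $H\ge1$ and $\epsilon\in(0,1]$.*

*Then $D$ can be partitioned into a set $D_*$ of size at most $4/\epsilon$ and classes $D_g$, indexed by the powers of two $1\le g\le H$. For $y\in D_g$ there are nonnegative sequences $\phi[y]=(\phi_a[y])_{0\le a<H}$ such that:*

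1. *$x_a[y]\le6\epsilon m+\phi_a[y]$ for all $a<H$;*
2. *$\phi[y]$ has at most $g$ nonzero terms;*
3. *$\sum_{y\in D_g}\operatorname{rise}(\phi[y])\le360m/\epsilon$.*

*Proof.* By scaling, assume $m=1$. Put $\beta=H/(H+1)$ and $\mu=\sum_{a\ge0}\beta^ax_a$. Then

$$\mu=\nu+\beta\mu K,\qquad \|\mu\|_1\le2H,\qquad \beta^a\ge1/e\quad(a<H).$$

Let $D_1=\{y:\mu[y]\le\epsilon\}$, where $\phi=0$ works. For $g\ge2$, let $D_g=\{y:\epsilon g/2<\mu[y]\le\epsilon g\}$. The remaining states form $D_*$. Each of them has $\mu[y]>\epsilon H/2$, so $|D_*|\le4/\epsilon$.

**A voter process.** We define random subsets $\xi_0,\xi_1,\dots$ of the support of $\mu$. Include each $y$ in $\xi_0$ independently with probability $\nu[y]/\mu[y]$. Given the past, include each $y$ in $\xi_{a+1}$ independently with probability

$$\theta_a[y]=\frac{\beta}{\mu[y]}\sum_{v\in\xi_a}\mu[v]K(v,y)\le1 .$$

By induction, $\mu[y]\,\mathbb P[y\in\xi_a]=\beta^ax_a[y]$. Let $Y_a=\sum_{y\in\xi_a}\mu[y]$. Since $\sum_y\mu[y]\theta_a[y]\le Y_a$, this is a nonnegative supermartingale, and $\mathbb EY_0\le1$. Laziness gives

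$$y\notin\xi_a\quad\Longrightarrow\quad\theta_a[y]\le1-\beta K(y,y)\le3/4. \tag{1}$$

**Counting entries.** Fix $g\ge2$, and let $E_a=|D_g\cap(\xi_{a+1}\setminus\xi_a)|$. Let $I$ be Bernoulli with mean $\theta$, and let $0\le c\le1$. The inequality $e^w\ge1+w+w^2/3$, valid for $|w|\le1$, gives

$$\mathbb Ee^{-cI}\ge e^{-c\theta}\left(1+c^2\theta(1-\theta)/3\right).$$

Apply this with $c=\mu[y]/g\in(\epsilon/2,\epsilon]$ to each $y\in D_g\setminus\xi_a$, and apply Jensen's inequality to all other states. By conditional independence and (1),

$$\mathbb E\left[e^{-Y_{a+1}/g}\mid\xi_0,\dots,\xi_a\right]\ge e^{-Y_a/g}\left(1+\frac{\epsilon^2}{48}\,\mathbb E[E_a\mid\xi_0,\dots,\xi_a]\right).$$

Let $\tau=\min\{a:Y_a>g\}$. On $\{\tau>a\}$ we have $e^{-Y_a/g}\ge1/e$. Taking expectations and telescoping,

$$\frac{\epsilon^2}{48e}\sum_{a\ge0}\mathbb E\left[E_a\mathbf 1_{\tau>a}\right]\le1-\mathbb Ee^{-Y_0/g}\le\frac1g. \tag{2}$$

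**Constructing $\phi$.** For $y\in D_g$, put $f_a[y]=\mu[y]\,\mathbb P[y\in\xi_a,\ \tau>a]$. The supermartingale maximal inequality gives $\mathbb P[\tau<\infty]\le1/g$, so

$$\beta^ax_a[y]-\epsilon\le f_a[y]\le\beta^ax_a[y].$$

Also, $f_{a+1}[y]-f_a[y]\le\epsilon g\,\mathbb P[y\in\xi_{a+1}\setminus\xi_a,\ \tau>a]$. By (2),

$$\sum_{y\in D_g}\operatorname{rise}(f[y])\le1+48e/\epsilon\le132/\epsilon .$$

Set $\phi_a[y]=e\,(f_a[y]-\epsilon)_+$. Property 3 follows because $132e<360$. Property 1 holds because $x_a[y]\le e(f_a[y]+\epsilon)\le\phi_a[y]+2e\epsilon$. Finally, $\phi_a[y]>0$ implies $\beta^ax_a[y]>\epsilon$. This happens for at most $\mu[y]/\epsilon\le g$ values of $a$, which proves Property 2. ∎

Write $\mathbf p^*_\sigma[t]=\max_{k\le\ell}\mathbf p_\sigma^k[t]$, and $\mathbf p_v^*[t]$ when the source is a single state $v$.

**Theorem 1.** *For every finite lazy chain, source $\sigma$, length $\ell\ge2$ and $\delta\in(0,1)$,*

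$$\sum_{t\in\mathcal S}\left(\mathbf p_\sigma^*[t]-\delta\right)_+=O\left(\frac{\log\ell}{\delta}\right).$$

*In particular, only $O(\delta^{-2}\log\ell)$ states have $\mathbf p^*_\sigma[t]\ge\delta$.*

*Proof.* Apply Lemma 1 with $K=P$, $\nu=\sigma$, $m=1$, $H=\ell+1$ and $\epsilon=\delta/6$. A state in $D_*$ contributes at most $1$. Any other state $t$ contributes at most $\max_a\phi_a[t]\le\operatorname{rise}(\phi[t])$, and there are $O(\log\ell)$ classes. For the last claim, use the first with $\delta/2$. ∎

This is enough to analyze Algorithm 1.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $P$ be a finite lazy chain, let $\ell\ge2$ and $\delta,\eta\in(0,1)$, and let $N\ge C\bar d\log\ell/(\eta\delta^2)$. There is a set of at most $\eta n$ targets such that, for every other target $t$ and every source $\sigma$, the output of `Forward-Fill` satisfies*

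$$0\le\mathbf p_\sigma^k[t]-\mathbf p^k_{\sigma,A}[t]\le\delta\qquad\text{for all }k\le\ell$$

*with probability at least $0.9$.*

*Proof.* Define

$$W(t)=\sum_vd(v)\left(\mathbf p^*_v[t]-\delta/2\right)_+ .$$

By Theorem 1, the average of $W(t)$ over $t$ is at most $C_1\bar d\log\ell/\delta$ for an absolute constant $C_1$. Exclude the targets where $W(t)$ exceeds this bound by a factor of more than $1/\eta$.

Fix another target $t$ and a source $\sigma$. Let $A_i$ be the set after $i$ rounds, and let

$$\mathcal E_i=\max_{k\le\ell}\left(\mathbf p_\sigma^k[t]-\mathbf p^k_{\sigma,A_i}[t]\right).$$

This error is nonincreasing in $i$. Splitting a walk at its first state outside $A_i$ gives $\mathcal E_i\le\mathbb E[\mathbf p^*_{V_{i+1}}[t]\mid A_i]$, where $\mathbf p^*_\bot=0$. Each state $v$ occurs at most $d(v)$ times among $V_1,\dots,V_N$. Jensen's inequality therefore gives

$$N\,\mathbb E(\mathcal E_N-\delta/2)_+\le\mathbb E\sum_{i=1}^N\left(\mathbf p^*_{V_i}[t]-\delta/2\right)_+\le W(t).$$

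Hence $\mathbb P[\mathcal E_N>\delta]\le2W(t)/(N\delta)\le0.1$ when $C=20C_1$. ∎

The estimates are always lower bounds. Taking their maximum over $O(\log(1/p_f))$ independent runs therefore reduces the failure probability to $p_f$.

We now prove the main result, which uses all three parts of Lemma 1.

**Theorem 3.** *For every finite lazy chain, $\ell\ge2$, $\delta\in(0,1)$ and integer $R\ge1$,*

$$\frac1n\left|\{t:\rho_\delta(t)>R\}\right|=O\left(\frac{\log\ell}{\delta^2R}\right).$$

*Consequently, the average of $\rho_\delta(t)$ over targets is $O(\delta^{-2}\log^2\ell)$.*

*Proof.* Since $\rho_\delta\le\ell$, the second claim follows by summing the first. For the same reason, the first claim is trivial if $\delta<1/\ell$. So assume $\delta\ge1/\ell$. It suffices to treat $R=2r$ for integers $r\ge1$. Put $\epsilon=\delta/52$.

**Landmarks.** Let $Z$ contain each state of $\mathcal S$ independently with probability $1/r$. For $z\in Z$, let $D^z=B_r(z)\setminus Z$. For a $P$-walk started at $z$, define

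$$x_a^z[y]=\mathbb P[X_1,\dots,X_a\in D^z,\ X_a=y],\qquad L_a^z=\|x_a^z\|_1 .$$

We call $a$ the *age* of this excursion. The survival probability $L_a^z$ is nonincreasing in $a$, with $L_0^z=1$.

Fix a target $t$, a completion $Q$ of $B=B_{2r}(t)$, a source $\sigma$ and a length $k\le\ell$. These are chosen independently of $Z$. Put $Z_t=Z\cap B_r(t)$ and $u_z(i)=(\sigma Q^i)[z]$, with $u_z(i)=0$ for $i<0$. For $z\in Z_t$ we have $B_r(z)\subseteq B$, so excursions from $z$ have the same probabilities under $P$ and $Q$.

At a fixed time $i$, consider the events that the $Q$-walk was at $z\in Z_t$ at time $i-a$ and has stayed in $D^z$ since. They are disjoint, because no $D^z$ contains a landmark. Thus

$$\sum_{z\in Z_t}\sum_{a\ge0}u_z(i-a)L_a^z\le1\qquad\text{for every }i. \tag{3}$$

Let $\Delta=(\sigma Q^k)[t]-(\sigma_BP_B^k)[t]$. This is the total probability of length-$k$ paths that end at $t$ and contain a state outside $B$. Read such a path backwards, and collect the first $r$ distinct states. They form a connected subset of $B$ containing $t$, so any two are within $r-1$ hops in $P$.

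With probability $1-(1-1/r)^r\ge1/2$, this subset meets $Z$. In that case the path ends with an excursion from its last landmark, which lies in $Z_t$. Therefore

$$\Delta\le2\,\mathbb E_Z\sum_{z\in Z_t}\sum_{a=0}^{k}u_z(k-a)\,x_a^z[t]. \tag{4}$$

We will bound the double sum by a quantity that does not involve $Q$, $\sigma$ or $k$.

**Epochs.** Fix $Z$, and put $J=\lceil\log_2(\ell/\epsilon)\rceil=O(\log\ell)$. Age zero contributes at most $\mathbf 1_{t\in Z}$. The terms with $a\ge1$ and $L_a^z\le2^{-J}$ contribute at most $\ell2^{-J}\le\epsilon$ in total, because $\sum_zu_z(i)\le1$. For each $z\in Z$, divide the remaining ages into the intervals

$$I_j^z=\{1\le a\le\ell:\ 2^{-j-1}<L_a^z\le2^{-j}\},\qquad0\le j<J.$$

On each nonempty interval, apply Lemma 1 with

$$K=P_{D^z},\qquad\nu=x^z_{\min I_j^z},\qquad m=2^{-j},\qquad H=|I_j^z|,$$

and index the resulting sequences $\phi$ by the ages in $I_j^z$. Define a *charge* on each state $y$ by

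$$c_{z,j}[y]=\begin{cases}1,&y\in D_*,\\ \operatorname{rise}(\phi[y])/L^z_{g-1},&y\in D_g,\\ 0,&y\notin D^z.\end{cases}$$

Empty intervals give charge zero. The denominators are positive, since $g\le|I_j^z|$ implies $g\le\max I_j^z$, and hence

$$L_{g-1}^z>2^{-j-1}. \tag{5}$$

We claim that for $z\in Z_t$,

$$\sum_{a\in I_j^z}u_z(k-a)x_a^z[t]\le12\epsilon\sum_{a\in I_j^z}u_z(k-a)L_a^z+c_{z,j}[t]. \tag{6}$$

If $t\notin D^z$, the left side is zero. If $t\in D_*$, it is at most $1$ by (3).

Suppose that $t\in D_g$. Property 1 gives $x_a^z[t]\le12\epsilon L_a^z+\phi_a[t]$. For any interval $[a_1,a_2]$ of at most $g$ ages, inequality (3) at time $i=k-a_1$ gives

$$\sum_{a=a_1}^{a_2}u_z(k-a)\le1/L^z_{g-1}.$$

By Property 2, each level set $\{a:\phi_a[t]>\lambda\}$ with $\lambda>0$ is a union of such intervals. The number of its maximal intervals, integrated over $\lambda$, equals $\operatorname{rise}(\phi[t])$. Hence $\sum_au_z(k-a)\phi_a[t]\le c_{z,j}[t]$, which proves (6).

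Now sum (6) over $z$ and $j$, use (3) at time $k$, and substitute into (4). This gives

$$\Delta\le26\epsilon+2w(t)=\frac\delta2+2w(t),\qquad\text{where}\quad w(t):=\frac1r+\mathbb E_Z\sum_{z\in Z}\sum_{j<J}c_{z,j}[t].$$

Only landmarks in $B_r(t)$ charge $t$, so $w(t)$ is determined by $P_B$. The inequality $w(t)\le\delta/4$ is the promised stopping test: it implies that $B$ is certifying.

**Total charge.** For fixed $z$ and $g$, inequality (5) and a geometric sum give

$$\sum_{j:\,|I_j^z|\ge g}\frac{2^{-j}}{L^z_{g-1}}\le4 .$$

There are at most $\log_2(2\ell)$ values of $g$. By Property 3, each landmark $z$ therefore satisfies

$$\sum_{y\in\mathcal S}\sum_{j<J}c_{z,j}[y]\le\frac{4J}{\epsilon}+\frac{1440\log_2(2\ell)}{\epsilon}=O\left(\frac{\log\ell}{\delta}\right).$$

Since $\mathbb E|Z|=n/r$, we get $\sum_tw(t)=O(n\log\ell/(\delta r))$. By Markov's inequality, only $O(n\log\ell/(\delta^2r))$ targets fail the test. ∎

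## 3 Lower Bounds

All chains in this section have bounded in-degree and out-degree. An algorithm knows the state space and may query any state, receiving all its incoming and outgoing transitions. The proofs distinguish probability $0$ from probability at least $3\delta$. They therefore also apply to the weaker error guarantee $\max\{\mathbf p_\sigma^k[t]/3,\delta\}$.

We first make precise the example from Section 2.2.

**Theorem 4.** *Let $\delta\le1/72$ and $\ell\ge\delta^{-4}$. There is a family of bounded-degree lazy chains, and a number $M=\Theta(\delta^{-2}\log\ell)$, such that:*

1. *in each chain, some source $s$ has $\mathbf p_s^*[t]\ge3\delta$ for $M$ targets;*
2. *in each chain, at least half the targets have $\rho_\delta(t)\ge M/2-1$;*
3. *any algorithm with the accuracy guarantee of Theorem 2 for $\eta=0.1$ needs a budget of more than $M/8$ queries on this family.*

*Proof.* Put

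$$\gamma=(72\delta)^2\le1,\qquad h_i=2(1+\gamma)^i,\qquad M=\lfloor\gamma^{-1}\ln(\gamma\ell/6)\rfloor .$$

Since $\gamma\ell/6\ge864\sqrt\ell$, we have $M=\Theta(\delta^{-2}\log\ell)$ and $M\ge15$. Also $h_M\le\gamma\ell/3$.

The states are the pairs $(i,b)$ with $1\le i\le M$ and $b\in\{0,1\}$. Fix bits $\omega_1,\dots,\omega_{M-1}$. For $i<M$, the state $(i,b)$ moves to $(i+1,b\oplus\omega_i)$ with probability $1/h_i$ and otherwise stays put. Level $M$ is absorbing.

Start at level $1$. The arrival time $T_i$ at level $i$ is a sum of independent geometric variables, with

$$\mathbb ET_i\le h_i/\gamma,\qquad\operatorname{Var}T_i\le h_i^2/(2\gamma).$$

By Chebyshev's inequality, $|T_i-\mathbb ET_i|\le h_i/\sqrt\gamma$ with probability at least $1/2$. Independently, the walk spends at least $\lceil h_i/2\rceil$ steps at level $i$ with probability at least $1/2$. So its expected time at level $i$ during the window

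$$\left[\mathbb ET_i-h_i/\sqrt\gamma,\ \ \mathbb ET_i+h_i/\sqrt\gamma+h_i/2\right]$$

is at least $h_i/8$. The window contains at most $3h_i/\sqrt\gamma$ integers, all at most $3h_i/\gamma\le\ell$. Hence, at some time $k_i\le\ell$ that does not depend on $\omega$, the walk is at level $i$ with probability at least $\sqrt\gamma/24=3\delta$.

Only one state of each level is reachable from a given start, which proves the first claim. Each target at level $i$ has such a source at distance $i-1$, which proves the second.

For the third claim, choose $\omega$ uniformly, and take source $(1,0)$ and target $(i,b)$ with $i>M/2$. The probability at time $k_i$ is at least $3\delta$ if $b=\omega_1\oplus\dots\oplus\omega_{i-1}$, and is zero otherwise. A query reveals at most two bits. After $M/8$ queries this parity is still uniform, so the success probability is at most $1/2$. The assumed guarantee would give average success probability at least $0.8\cdot0.9>1/2$ on these targets. ∎

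Taking $h_i=1$ and $M=\ell$ in the same construction shows that, without laziness, the radius and the number of queries must both be $\Omega(\ell)$.

The estimator of [1] is accurate for every target and fast on average. The next result shows that this combination cannot have polylogarithmic cost in $\ell$.

**Theorem 5.** *Suppose an algorithm estimates $\mathbf p_s^\ell[t]$ to within $1/4$, with probability at least $2/3$, for every bounded-degree lazy chain and all states $s,t$. Then for every sufficiently large $\ell$, there are such a chain and a source for which its expected number of queries, averaged over targets, is $\Omega(\ell^{1/4}/\log^{5/4}\ell)$.*

*Proof.* Let $q\ge1$ be an integer, to be chosen below, and put $h=2q+6$. Following Margulis [15], we use the matrices

$$\mathsf a=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad\mathsf b=\begin{pmatrix}1&0\\2&1\end{pmatrix},$$

which freely generate a subgroup of $SL_2(\mathbb Z)$. Words of length at most $4h$ have entries of magnitude at most $3^{4h}$. Choose a prime $p>3^{4h}+1$ with $\log p=O(h)$. Then no nonempty reduced word of length at most $4h$ equals the identity in $G=SL_2(\mathbb F_p)$.

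**The base chain.** Build a directed graph as follows.

- The source $s$ is the root of a complete binary out-tree of depth $h$. Its $2^h$ endpoints are called *ports*.
- Separately, take states $G\times\{0,\dots,h\}$, with edges from $(g,i)$ to $(g\mathsf a,i+1)$ and $(g\mathsf b,i+1)$ for $i<h$. The states of layer $h$ are called *leaves*, and we identify them with elements of $G$.
- Each port or leaf $x$ has one edge, to a private successor $x'$. These successors lead back to $s$ through a binary in-tree of depth $O(h)$.

Independently make each leaf a *trap* with probability $\lambda=2^{-q}/60$, by replacing its outgoing edge with a self-loop. The base chain is the lazy random walk on this graph. It has $n=O(h|G|)$ states, and no leaf is reachable from $s$.

**The modified chain.** Fix a leaf $t$ and condition on its being a trap. Independently choose a uniform port $o$ and a uniform word $w\in\{\mathsf a,\mathsf b\}^h$. Redirect the edge out of $o$ to $v=(tw^{-1},0)$. Restore the original edge of every trap other than $t$ that is reachable from $v$.

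Each trip from $s$ is now absorbed at $t$ with probability $4^{-h}$, and otherwise returns to $s$. A trip takes $O(h)$ expected steps. By Markov's inequality, $\mathbf p_s^\ell[t]\ge3/4$ whenever $\ell\ge C_2h4^h$, for an absolute constant $C_2$. Choose the largest $q$ satisfying this condition, so that $2^q=\Theta((\ell/\log\ell)^{1/4})$.

**Detecting the modification.** Query answers change only at $o$, $o'$, $v$, the restored traps and their private successors. Run the algorithm on the base chain for at most $4^q$ queries. This run is independent of $(o,w)$, and distinct words give distinct states $v$. It therefore queries $o$, $o'$ or $v$ with probability at most $2\cdot4^q/2^h=1/32$.

For a leaf $x\ne t$, let $\kappa(x)$ be the probability over $w$ that $x$ is reachable from $v$. Reachability means that $t^{-1}x=w^{-1}w'$ for some $w'\in\{\mathsf a,\mathsf b\}^h$. Canceling the common prefix of $w$ and $w'$ leaves a reduced word $u^{-1}u'$ with $|u|=|u'|=j\ge1$.

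By the choice of $G$, the leaf $x$ determines this reduced word. Thus $x$ is reachable exactly when $w$ ends in $u$. So every nonzero value of $\kappa$ has the form $2^{-j}$, and at most $4^j$ leaves take that value. Any $4^q$ leaves other than $t$ have total $\kappa$ at most

$$\sum_{j=1}^q2^j+4^q2^{-q}\le3\cdot2^q .$$

When the algorithm first queries $x$ or $x'$, the leaf $x$ is a trap with probability $\lambda$, independently of all earlier answers. It therefore meets a restored trap or its successor with probability at most $3\cdot2^q\lambda=1/20$.

Couple the runs on the two chains by using the same random bits. An answer of at most $1/4$ is wrong on the modified chain. So the base run gives such an answer within $4^q$ queries with probability at most $1/3+1/32+1/20$. Since it gives such an answer with probability at least $2/3$ overall, it makes more than $4^q$ queries with probability at least $1/4$.

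Averaged over the base chain and a uniform target, the expected number of queries is thus at least

$$\frac{\lambda|G|}{n}\cdot\frac{4^q}{4}=\Omega(2^q/h)=\Omega\left(\ell^{1/4}/\log^{5/4}\ell\right).$$

Some base chain attains this average. ∎

We do not know whether the exponent $1/4$ is optimal.

## 4 Applications of Local MSTP-Estimation

- **Heat Kernels and Continuous-Time Chains:** For any finite chain $P$, lazy or not,
$$e^{-T(I-P)}=\sum_{k\ge0}e^{-2T}\frac{(2T)^k}{k!}\left(\frac{I+P}{2}\right)^k .$$
Truncating at $\ell=O(T+\log(2/\delta))$ loses at most $\delta$. Theorems 2 and 3 therefore hold, with this $\ell$ and error $2\delta$, for the heat kernel at all times up to $T$ simultaneously. For a continuous-time chain with exit rates at most $\Lambda$, replace $T$ by $\Lambda T$. Very fast transitions then affect the radius and the number of queries only logarithmically.

- **PageRank and Stationary Probabilities:** For walks of geometric length, neither laziness nor the logarithm is needed. Inequalities (3) and (4) hold for every finite chain and every length. Given a teleport probability $\alpha\in(0,1)$, put
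$$y_z=\sum_{a\ge0}(1-\alpha)^ax_a^z,\qquad\bar u_z=\sum_{i\ge0}\alpha(1-\alpha)^iu_z(i).$$
Averaging (3) over the geometric length gives $\bar u_z\|y_z\|_1\le1$. Averaging (4) then shows that, in every completion and from every source, restricting to $B_{2r}(t)$ changes the personalized PageRank of $t$ by at most
$$2\,\mathbb E_Z\sum_{z\in Z}\frac{y_z[t]}{\|y_z\|_1}.$$
These bounds sum over $t$ to $2n/r$. So for each $\alpha$, radius $O(1/(\eta\delta))$ certifies error $\delta$ for all but $\eta n$ targets. The bounds and the estimates are bounded rational functions of $\alpha$, so they converge as $\alpha\to0$. The same radius therefore suffices for long-run occupation probabilities, with no assumption on the mixing time.

- **Return Probabilities:** Theorem 2 allows the source to equal the target. Take $\eta=p_f=\delta$ and average the estimates over $O(\delta^{-2})$ uniformly sampled states. For any lazy chain, this estimates $\frac1n\operatorname{tr}P^\ell$ to additive error $O(\delta)$, with probability $0.9$, using $\operatorname{poly}(\bar d,\log\ell,1/\delta)$ queries and arithmetic operations.

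- **Lattice Models:** Suppose a lazy chain has bounded degree and its balls of radius $R$ contain $O(R^c)$ states, as in a network of a fixed number $c$ of finite queues. The ball estimator is accurate for every target. On all but an $\eta$ fraction of targets it reads only $O\big((\log\ell/(\eta\delta^2))^c\big)$ transitions, regardless of the buffer sizes.
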